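# EXCO: Model-Based Offline Reinforcement Learning with the Exact Minimax Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based offline reinforcement learning (RL) plans conservatively in a learned model. The robust policy improvement theorem for MICRO bounds the loss against any comparator, but its bound depends on the coverage of the learned policy, which is not controlled. Max-min methods avoid this dependence, and their guarantees are known only up to constants. This paper determines the minimax regret for finite model classes, including its leading constant. With $n$ transitions, model class $\mathcal M$, comparator coverage $C>1$ and failure probability $\delta$, it is asymptotically

$$V_{\max}\,\gamma\sqrt{\frac{C(C-1)}{2(1-\gamma)(C-\gamma)}}\cdot\frac{\sqrt{\log|\mathcal M|}+\sqrt{\log(1/\delta)}}{\sqrt n}.$$

The upper bound is non-asymptotic and is attained by an algorithm with an **ex**act-**c**onstant conservative **o**perator (EXCO), which does not know the data distribution. A matching lower bound holds for every algorithm. Likelihood-ratio pessimism with its usual threshold needs more than twice as many samples. In expectation, the exact constant can also be reached without knowing $C$.

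## 1 Introduction

Offline RL chooses a policy from logged transitions. Model-based methods fit the dynamics and then discourage the planner from exploiting errors in the fit, either by a penalty [Yu et al., 2020] or by an adversarial model [Rigter et al., 2022; Bhardwaj et al., 2023].

MICRO [Liu et al., 2024] uses a conservative Bellman operator, which backs up values through the mean of an ensemble and subtracts a disagreement penalty. Its main theorem bounds the loss of the output $\pi^\dagger$ against a comparator $\pi$ by three terms. They are a difference of penalties, a count-based sampling error, and a model error of order

$$\frac{V_{\max}}{1-\gamma}\Big[\mathscr C(\pi)+\mathscr C(\pi^\dagger)\Big]\sqrt{\frac{\log(|\mathcal M|/\delta)}{n}},$$

where $\mathscr C$ is a concentrability coefficient. All three terms involve $\pi^\dagger$.

Max-min planning over a confidence set gives bounds that involve only the comparator [Uehara and Sun, 2022; Wang et al., 2024]. These are order-of-magnitude results, so they do not show whether pessimism uses the data as well as possible. *What is the best possible bound, and can a conservative Bellman operator attain it?*

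This paper answers both questions to first order. The contributions are as follows.

- EXCO competes with every policy of coverage at most $C$. Its regret is at most the expression in the abstract plus an explicit $O(1/n)$ term (Theorem 1).
- No algorithm has a smaller leading term, for any $\gamma\in(0,1)$ and $C>1$. The dependence on $\delta$ is also exact (Theorem 2).
- Likelihood-ratio pessimism misses the optimal constant by a factor greater than $\sqrt2$ (Proposition 4). In expectation, one algorithm attains the optimal constant at all coverage levels in a bounded range (Theorem 3).

## 2 Related Work

**Tabular and value-based offline RL:** Rashidinejad et al. [2021] studied tabular problems under single-policy concentrability and found the factor $\sqrt{C-1}$ that connects offline RL to imitation learning. Li et al. [2024] obtained the tabular minimax rate up to logarithms. Liu et al. [2026] study value-function classes under partial coverage. These results concern rates, and do not identify leading constants.

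**Model-based offline RL:** For a finite realizable class, the CPPO algorithm of Uehara and Sun [2022] has regret

$$O\Big(\frac{V_{\max}}{1-\gamma}\sqrt{\frac{C\log(|\mathcal M|/\delta)}{n}}\Big).$$

ARMOR [Bhardwaj et al., 2023] has the same order when its reference policy is covered. Wang et al. [2024] prove a horizon-free, variance-dependent bound for the likelihood-ratio version CPPO-LR, in an episodic setting with a data-dependent coverage coefficient. These papers use class-dependent coefficients. The comparisons here replace each coefficient by its density-ratio upper bound.

**Sequential weighting and information theory:** Several tools used below come from earlier work.

- Averaging sequential Bayes predictors is classical [Yang and Barron, 1999].
- Tilting likelihood weights by predicted values appears in Zhang [2022] and Agarwal and Zhang [2022], and with a pessimistic sign in Nguyen-Tang and Arora [2023].
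- Ensemble-variance penalties are studied empirically by Lu et al. [2022].
- The total-variance argument goes back to Azar et al. [2013].
- The lower bound adapts the sphere-packing argument of channel coding [Shannon et al., 1967; Blahut, 1974].
- Theorem 3 combines information bounds with minimax duality, following Russo and Van Roy [2016] and Lattimore and Szepesvári [2019].

**This work:** The closest works are MICRO, whose form of operator is kept, and the two analyses of CPPO. Theorem 1 improves the leading term of Uehara and Sun by a factor of at least order $(1-\gamma)^{-1/2}$. For $C\ge2$, the resulting order is the discounted analogue of the worst-case bound of Wang et al. The main novelty is the exact leading term in $C$, $\gamma$, $|\mathcal M|$ and $\delta$, with an algorithm that attains it. No earlier result of this kind for general model classes is known to the author.

## 3 Preliminaries

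**Markov decision process:** The state space $\mathcal S$ and action space $\mathcal A$ are finite, and their sizes enter no bound. The reward $r\in[0,R_{\max}]$, initial distribution $\mu_0$ and discount $\gamma\in(0,1)$ are known. A model $M$ specifies a transition kernel $T_M$. Write $x=(s,a)$ and $T_MV(x)=\sum_{s'}T_M(s'|x)V(s')$.

A policy, possibly randomized and history-dependent, has value $V_M^\pi$ and return $J(M,\pi)=\mathbb E_{\mu_0}V^\pi_M$. **From now on rewards are scaled so that $V_{\max}=R_{\max}/(1-\gamma)=1$.** In the original units, every regret bound is multiplied by $V_{\max}$.

**Offline data:** The learner sees $n$ independent transitions $(x_m,s'_m)$, where $x_m\sim\nu$ and $s'_m\sim T_{M^\star}(\cdot|x_m)$. The distribution $\nu$ is arbitrary and unknown. Let $d^\pi$ be the normalized discounted occupancy of $\pi$ in the true model $M^\star$. The coverage of $\pi$ is

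$$\mathcal C(\pi)=\min\{C: d^\pi\le C\nu\}\in[1,\infty].$$

**Divergence:** For distributions $P,Q$ on a finite set, let

$$D(P,Q)=\sum_z\frac{(P(z)-Q(z))^2}{\max\{P(z),Q(z)\}}\in[0,2],\qquad 0/0:=0.$$

This divergence is bounded, and it agrees to leading order with $2\,\mathrm{KL}(P\|Q)$ when $P/Q$ is close to one.

**Constants:** Throughout,

$$L=\log|\mathcal M|,\qquad \Lambda=\sqrt L+\sqrt{\log(1/\delta)},\qquad K(C)=\gamma\sqrt{\frac{C(C-1)}{2(1-\gamma)(C-\gamma)}}.$$

## 4 Problem Formulation

The goal is to make $J(M^\star,\pi)-J(M^\star,\pi^\dagger)$ small for all $\pi$ with $\mathcal C(\pi)\le C$. The only structural assumption is the one behind the maximum-likelihood bound used for MICRO and CPPO.

**Assumption 1 (Model realizability).** The learner is given a finite class $\mathcal M$ with $|\mathcal M|\ge2$ and $M^\star\in\mathcal M$.

For weights $q\in\Delta(\mathcal M)$, define the ensemble mean and the ensemble disagreement by

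$$T_q=\sum_Mq(M)T_M,\qquad D_M(x)=D\big(T_M(\cdot|x),T_q(\cdot|x)\big),\qquad f_q(x)=\sum_Mq(M)D_M(x).$$

**Definition 1.** With $\beta=20$, the conservative Bellman operator is

$$\mathcal T_qQ(x)=\Big[r(x)+\gamma\,\mathbb E_{s'\sim T_q(\cdot|x)}\big[\max_{a'}Q(s',a')-\beta f_q(x)\big]\Big]_+ .$$

It differs from the operator of MICRO in the ensemble weights, the choice of penalty and the floor at zero.

**Proposition 1 (Contraction).** The operator $\mathcal T_q$ maps $[0,1]^{\mathcal S\times\mathcal A}$ into itself and is a $\gamma$-contraction in the supremum norm.

Let $Q_q$ be its fixed point. Put $V_q(s)=\max_aQ_q(s,a)$ and $J_q=\mathbb E_{\mu_0}V_q$. Let $\pi_q$ be the deterministic greedy policy under a fixed tie-breaking rule.

**Proposition 2 (Pessimism on average).** Let $\Delta_M=J(M,\pi_q)-J_q$. For every $q$,

$$\sum_Mq(M)\big(\Delta_M-\Delta_M^2/5\big)\ge0.$$

All proofs are in Appendix A. Proposition 2 needs only a penalty that is quadratic in the disagreement, with a constant coefficient. Such a penalty costs the comparator a second-order amount. However, the proposition concerns an average over models, and $J_q$ may exceed the true return. The next section chooses the weights so that this average guarantee transfers to $M^\star$.

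## 5 Methodology

### 5.1 Reformulation of the Comparator's Error

Fix $C\ge1$, and put

$$B=\frac{C}{1-\gamma},\qquad \alpha=\frac{\gamma C}{C-\gamma}\le B,\qquad e_M(x)=(T_M-T_q)V_q(x).$$

**Proposition 3 (Comparator bound).** For every $q$ and every $\pi$ with $\mathcal C(\pi)\le C$,

$$J(M^\star,\pi)-J_q\le\alpha\,\mathbb E_\nu e_{M^\star}+K(C)\sqrt{\tfrac12\mathbb E_\nu D_{M^\star}}+B\,\mathbb E_\nu\big[4D_{M^\star}+40f_q\big].\tag{1}$$

More generally, let $T^\circ$ be any kernel, $e^\circ=(T_{M^\star}-T^\circ)V_q$, and $D^\circ(x)=D(T_{M^\star}(\cdot|x),T^\circ(\cdot|x))$. Then

$$\begin{aligned}J(M^\star,\pi)-J_q\le{}&\alpha\,\mathbb E_\nu e^\circ+K(C)\sqrt{\tfrac12\mathbb E_\nu D^\circ}\\&+B\,\mathbb E_\nu\big[|(T^\circ-T_q)V_q|+2D^\circ+2D_{M^\star}+40f_q\big].\end{aligned}\tag{2}$$

The first term in (1) is a control variate. It separates out a part of the model error that can be evaluated on the logged state-action pairs. Taking $\alpha=0$ would correspond to absolute pessimism, while $\alpha=\gamma/(1-\gamma)$ resembles the relative pessimism of Cheng et al. [2022]. The value used here lies between them and minimizes the second term.

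### 5.2 Learning the Ensemble Weights

Define the score

$$Y_M(x)=-\Delta_M+\Delta_M^2/5+\alpha e_M(x)+80B\big(f_q(x)-D_M(x)\big).\tag{3}$$

By Proposition 2 and the definitions of $T_q$ and $f_q$,

$$\sum_Mq(M)Y_M(x)\le0\qquad\text{for every }x.\tag{4}$$

By (1), large regret forces one of two things. Either $M^\star$ has a large score, or it predicts transitions much better than $T_q$ does. The algorithm raises the weight of $M^\star$ in both cases. Since this weight cannot exceed one, large regret cannot persist.

The parameters are

$$\varepsilon=\frac\Lambda{\sqrt n},\qquad \tau=\frac{\sqrt{\log(1/\delta)}}{\Lambda},\qquad \lambda=\frac1{2000B},\qquad \frac1\eta=2250B+\frac{K(C)}{2\varepsilon},\qquad \zeta=\frac\eta\lambda<1.$$

**Algorithm 1 (EXCO).** *Input:* the data, $\mathcal M$, $C$ and $\delta$.

1. Let $q_1$ be uniform on $\mathcal M$.
2. For $m=1,\dots,n$, toss an independent coin.
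   - With probability $1-\zeta$, set $q_{m+1}(M)\propto q_m(M)\,T_M(s'_m|x_m)$.
   - With probability $\zeta$, compute (3) at $q=q_m$ and set $q_{m+1}(M)\propto q_m(M)\big[1+(1-\tau)\lambda Y_M(x_m)\big]$.
3. *Output:* the policy $\pi^\dagger$ that draws $m$ uniformly from $\{1,\dots,n\}$ at the start of an episode and then follows $\pi_{q_m}$.

Planning is needed only in rounds of the second kind and for the index drawn at deployment. For fixed $\gamma$ and $C>1$, the expected number of such rounds is $O(\Lambda\sqrt n)$.

### 5.3 Theoretical Analysis

**Theorem 1 (Policy improvement with the exact constant).** Let Assumption 1 hold, and let $n\ge1$, $C\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the output of EXCO satisfies, for all $\pi$ with $\mathcal C(\pi)\le C$,

$$J(M^\star,\pi)-J(M^\star,\pi^\dagger)\le K(C)\,\frac{\Lambda}{\sqrt n}+\frac{2250\,C}{1-\gamma}\cdot\frac{\Lambda^2}{n}.$$

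Unlike the bound for MICRO, this bound contains no penalty difference, no visit counts and no quantity that depends on $\pi^\dagger$.

For large $C$, the constant $K(C)$ is close to $\gamma\sqrt{C/(2(1-\gamma))}$. At $C=1$ it vanishes. Hence, if $\nu$ is the occupancy of an unknown behavior policy, EXCO with $C=1$ falls short of that policy by only $O(\Lambda^2/((1-\gamma)n))$.

## 6 Optimality and Comparisons

This section addresses three questions. **Q1:** Can any algorithm improve the leading term? **Q2:** Does existing max-min pessimism already attain it? **Q3:** Must the coverage level be known?

### 6.1 Matching Lower Bound (Q1)

**Theorem 2 (Lower bound).** Fix $\gamma\in(0,1)$, $C>1$ and $K'<K(C)$. Let $N=|\mathcal M|\to\infty$, and let $n$ and $\delta\in(0,1/2]$ depend on $N$ so that $\Lambda^2/n\to0$. For all large $N$, each statement below holds for some class of $N$ models and some $\nu$ under which every model has an optimal policy of coverage at most $C$.

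1. Every algorithm, even one that knows $\nu$, has regret at least $K'\Lambda/\sqrt n$ with probability greater than $\delta$ in some model.
2. Every such algorithm has expected regret at least $K'\sqrt{L/n}$ in some model.

If $\nu$ is required to be the occupancy of a behavior policy, both statements hold for every $K'<K(C)\sqrt{1-\gamma/C}$.

In this regime the second term of Theorem 1 is negligible. The minimax regret at confidence $1-\delta$, in the worst case over classes of size $N$ and over data distributions, is therefore

$$(1+o(1))\,K(C)\,\Lambda/\sqrt n.$$

### 6.2 Likelihood-Ratio Pessimism (Q2)

CPPO-LR keeps the models whose log-likelihood is within a threshold of the maximum. It then maximizes the smallest return over those models. The usual threshold is $\log(|\mathcal M|/\delta)$ or a larger multiple of it.

**Proposition 4.** Fix $\gamma\in(0,1)$, $C>1$ and $\xi\in(0,1)$, and let $L\to\infty$ with $L/n\to0$. There are instances with a comparator of coverage at most $C$ on which CPPO-LR, with any threshold at least $L$, has regret at least

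$$(1-\xi)^2\sqrt{\frac{2(C-\gamma)}{C-1}}\;K(C)\sqrt{\frac Ln}$$

with probability tending to one.

At fixed $\delta$, CPPO-LR thus needs asymptotically at least $2(C-\gamma)/(C-1)>2$ times as many samples as EXCO in the worst case. A sharper analysis of CPPO-LR with this threshold could not give Theorem 1.

### 6.3 Unknown Coverage (Q3)

**Theorem 3 (Adaptation).** Let Assumption 1 hold and fix $\bar C>1$. There is an algorithm, which does not know $\nu$, whose output $\hat\pi$ satisfies, for all $\pi$ with $\mathcal C(\pi)\le\bar C$,

$$J(M^\star,\pi)-\mathbb E\,J(M^\star,\hat\pi)\le K\big(\mathcal C(\pi)\big)\sqrt{\frac Ln}+\frac{\bar C}{1-\gamma}\bigg[\frac{1+\sqrt{\log(1+L)}}{\sqrt n}+\frac{373L}{n}\bigg].$$

When $L\to\infty$ and $L/n\to0$, the last term is $o(\sqrt{L/n})$, even if $\bar C$ tends to infinity slowly enough. One algorithm then meets the second bound of Theorem 2 at every fixed coverage level.

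## 7 Conclusion

A conservative Bellman operator with learned ensemble weights attains the exact first-order minimax regret for finite model classes. Standard likelihood-ratio pessimism does not.

The results have several limits.

- They use density-ratio coverage and are worst-case. They do not subsume class-dependent or variance-dependent bounds on easy instances.
- EXCO enumerates $\mathcal M$ and returns a mixture of policies. Its second-order constant is large and has not been optimized.
- Theorem 3 is an existence result and holds in expectation.
- When $\nu$ must be an occupancy, the optimal constant is determined only up to the factor $\sqrt{1-\gamma/C}$.

## References

- A. Agarwal and T. Zhang. Model-based RL with optimistic posterior sampling: Structural conditions and sample complexity. NeurIPS, 2022.
- M. G. Azar, R. Munos and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
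- M. Bhardwaj, T. Xie, B. Boots, N. Jiang and C.-A. Cheng. Adversarial model for offline reinforcement learning. NeurIPS, 2023.
- R. E. Blahut. Hypothesis testing and information theory. *IEEE Trans. Inform. Theory*, 1974.
- D. I. Cartwright and M. J. Field. A refinement of the arithmetic mean–geometric mean inequality. *Proc. AMS*, 1978.
- C.-A. Cheng, T. Xie, N. Jiang and A. Agarwal. Adversarially trained actor critic for offline reinforcement learning. ICML, 2022.
- T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. COLT, 2019.
- G. Li, L. Shi, Y. Chen, Y. Chi and Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. *Ann. Statist.*, 2024.
- H. Liu, B. Snyder and C.-Y. Wei. On the complexity of offline reinforcement learning with Q\*-approximation and partial coverage. arXiv:2602.12107, 2026.
- X.-Y. Liu, X.-H. Zhou, G. Li, H. Li, M.-J. Gui, T.-Y. Xiang, D.-X. Huang and Z.-G. Hou. MICRO: Model-based offline reinforcement learning with a conservative Bellman operator. IJCAI, 2024. arXiv:2312.03991.
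- C. Lu, P. Ball, J. Parker-Holder, M. Osborne and S. Roberts. Revisiting design choices in offline model-based reinforcement learning. ICLR, 2022.
- T. Nguyen-Tang and R. Arora. On sample-efficient offline reinforcement learning: Data diversity, posterior sampling, and beyond. NeurIPS, 2023.
- P. Rashidinejad, B. Zhu, C. Ma, J. Jiao and S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. NeurIPS, 2021.
- M. Rigter, B. Lacerda and N. Hawes. RAMBO-RL: Robust adversarial model-based offline reinforcement learning. NeurIPS, 2022.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- C. E. Shannon, R. G. Gallager and E. R. Berlekamp. Lower bounds to error probability for coding on discrete memoryless channels. *Information and Control*, 1967.
- M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. ICLR, 2022. Long version: arXiv:2107.06226.
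- Z. Wang, D. Zhou, J. C. S. Lui and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.
- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.
- T. Yu, G. Thomas, L. Yu, S. Ermon, J. Zou, S. Levine, C. Finn and T. Ma. MOPO: Model-based offline policy optimization. NeurIPS, 2020.
- T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*, 2022.

## Appendix A Proofs

### A.1 Properties of the Divergence

Part (a) below is a version of the mean-to-variance inequality used by Wang et al. [2024], with leading constant one. Part (c) rests on an inequality of Cartwright and Field [1978]. Write $\operatorname{osc}(g)=\max g-\min g$.

**Lemma 1.** Let $D=D(P,Q)$.

(a) For every function $g$,
$$|(P-Q)g|\le\sqrt{D\cdot Pg^2}+\|g\|_\infty D,\qquad |(P-Q)g|\le\sqrt{D\operatorname{Var}_Pg}+\operatorname{osc}(g)D.$$

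(b) If $0\le g\le1$, then $((P-Q)g)^2\le D/2$.

(c) For $\tau\in(0,1)$, $\sum P^{1-\tau}Q^\tau\le1-\tau(1-\tau)D/2$. Also $D\le2\,\mathrm{KL}(P\|Q)$.

*Proof.* (a) At a given point, put $y=|P-Q|$ and $h=y^2/\max\{P,Q\}$. Then $y^2\le hP+hy$, so $y\le\sqrt{hP}+h$. Multiply by $|g|$, sum, and apply Cauchy–Schwarz. For the second inequality, replace $g$ by $g-Pg$.

(b) By Cauchy–Schwarz, $|(P-Q)g|\le\frac12\sum|P-Q|\le\frac12\sqrt{2D}$.

(c) The binomial series gives $(1-u)^\tau\le1-\tau u-\tau(1-\tau)u^2/2$ on $[0,1]$. At a point where $P\ge Q$ and $P>0$, take $u=1-Q/P$ to get

$$P^{1-\tau}Q^\tau\le(1-\tau)P+\tau Q-\frac{\tau(1-\tau)(P-Q)^2}{2\max\{P,Q\}}.$$

This inequality is unchanged by exchanging $(P,1-\tau)$ with $(Q,\tau)$, so it holds at every point. Summing gives the first claim. Since $1-e^{-z}\le z$, also $1-\sum P^{1-\tau}Q^\tau\le\tau\,\mathrm{KL}(P\|Q)$. Divide by $\tau$ and let $\tau\to0$. ∎

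### A.2 Proof of Proposition 1

The range is preserved because $0\le r\le1-\gamma$ and $f_q\ge0$. The penalty does not depend on $Q$. Maximization, expectation and the positive part are all nonexpansive, which leaves the factor $\gamma$. ∎

### A.3 Proof of Proposition 2

Fix $M$. Put $v=V_q$, $u=V_M^{\pi_q}$ and $d=u-v\in[-1,1]$. Let $k(y)=4+y(1-y)$. On $[0,1]$ this function is concave and 1-Lipschitz, with values in $[4,17/4]$. Define

$$\Phi_M=d-d^2/k(v).$$

For every real $t$,

$$(1-2t)d+t^2k(v)=\Phi_M+z^2/k(v),\qquad\text{where }z=d-tk(v).\tag{5}$$

Fix a state $s$ with $v(s)>0$, and take $t=d(s)/k(v(s))\in[-\frac14,\frac14]$. Evaluate all kernels and penalties at $(s,\pi_q(s))$, and put $\sigma^2=\operatorname{Var}_{T_q}v$.

The floor is inactive at $s$, so $v(s)=r+\gamma T_qv-\gamma\beta f_q$. Hence

$$d(s)=\gamma\big[(T_M-T_q)u+T_qd+\beta f_q\big].$$

The number $r+\gamma T_qv$ is a convex combination of $r/(1-\gamma)\in[0,1]$ and $T_qv$. Therefore

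$$k(v(s))\ge k(r+\gamma T_qv)-\gamma\beta f_q\ge\gamma k(T_qv)-\gamma\beta f_q=\gamma\big[T_qk(v)+\sigma^2-\beta f_q\big].$$

Put $h=(1-2t)u-v$. Apply (5) at $s$, where $z=0$, and at the next state. This gives

$$\frac{\Phi_M(s)}{\gamma}\ge T_q\Phi_M+\tfrac4{17}T_qz^2+t^2\sigma^2+(T_M-T_q)v+(T_M-T_q)h+(1-2t-t^2)\beta f_q.\tag{6}$$

Now $h=(1-2t)z+t\,[(1-2t)k(v)-2v]$. The bracket is a $\frac72$-Lipschitz function of $v$, and $\operatorname{osc}(h)\le\frac52$. By Lemma 1(a),

$$\begin{aligned}|(T_M-T_q)h|&\le\Big(\tfrac32\sqrt{T_qz^2}+\tfrac72|t|\sigma\Big)\sqrt{D_M}+\tfrac52D_M\\&\le\tfrac4{17}T_qz^2+t^2\sigma^2+\big(\tfrac{153}{64}+\tfrac{49}{16}+\tfrac52\big)D_M.\end{aligned}$$

The last coefficient is less than 8, and $(1-2t-t^2)\beta\ge\frac7{16}\cdot20>8$. So (6) yields

$$\Phi_M(s)\ge\gamma\big[T_q\Phi_M+(T_M-T_q)v+8(f_q-D_M)\big].$$

Let $\Phi=\sum_Mq(M)\Phi_M$. Averaging over $q$ gives $\Phi(s)\ge\gamma T_q\Phi$ whenever $v(s)>0$. If $v(s)=0$, then $d(s)\in[0,1]$ for every $M$, so $\Phi(s)\ge0$.

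A negative minimum of $\Phi$ would therefore satisfy $\min\Phi\ge\gamma\min\Phi$, which is impossible. Thus $\Phi\ge0$. Finally $\Phi_M\le d-d^2/5$. Averaging over $\mu_0$ and applying Jensen's inequality proves the claim. ∎

### A.4 Proof of Proposition 3

It suffices to prove (2), since (1) is the case $T^\circ=T_q$. Abbreviate $V=V_q$, $T=T_{M^\star}$, $e=e_{M^\star}$ and $f=f_q$. Let $\sigma^2(x)=\operatorname{Var}_{T(\cdot|x)}V\le\frac14$ and $w=d^\pi/\nu\in[0,C]$, so that $\mathbb E_\nu w=1$. For a function $g$, write

$$\langle g\rangle=\mathbb E^\pi\sum_{t\ge0}\gamma^tg(x_t)=\frac{\mathbb E_\nu[wg]}{1-\gamma},$$

where $(x_t)$ is the trajectory of $\pi$ in $M^\star$. Put

$$G=B\,\mathbb E_\nu D_{M^\star},\qquad G^\circ=B\,\mathbb E_\nu D^\circ,\qquad F=B\,\mathbb E_\nu f.$$

Then $\langle D_{M^\star}\rangle\le G$ and $\langle f\rangle\le F$.

*Step 1: an identity.* Let $y=r+\gamma TV$, and define

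$$\kappa(s,a)=V(s)-y(s,a)+\gamma(e+\beta f)(s,a).$$

The fixed-point equation gives $\kappa\ge0$. With $S=\langle\kappa\rangle$, telescoping gives

$$J(M^\star,\pi)-J_q=\gamma\langle e+\beta f\rangle-S.\tag{7}$$

*Step 2: total variance.* Let $\psi(z)=z(1-z)$ and $W=\psi(TV)\in[0,\frac14]$. Then $W=\sigma^2+T\psi(V)$. On $[0,1]$, $\psi$ is concave, nonnegative and 1-Lipschitz. So for every $x=(s,a)$,

$$\psi(V(s))\ge\psi(y(x))-|V(s)-y(x)|\ge\gamma W(x)-\big(\kappa+\gamma|e|+\gamma\beta f\big)(x).$$

It follows that

$$\mathbb E\sigma^2(x_t)\le\mathbb E\big[W(x_t)-\gamma W(x_{t+1})+(\kappa+\gamma|e|+\gamma\beta f)(x_{t+1})\big].$$

Summing with weights $\gamma^t$ gives $\langle\sigma^2\rangle\le\frac14+S/\gamma+\langle|e|\rangle+\beta F$. Lemma 1(a) and Cauchy–Schwarz give $\langle|e|\rangle\le\sqrt{\langle\sigma^2\rangle G}+G$. Solving the resulting quadratic inequality,

$$\sqrt{\langle\sigma^2\rangle}\le\tfrac12+u,\qquad\text{where }u=\sqrt G+\sqrt{S/\gamma+G+\beta F}.\tag{8}$$

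*Step 3: centering the density ratio.* Let $c=C(1-\gamma)/(C-\gamma)\in(0,1]$, so that $\alpha=\gamma c/(1-\gamma)$. By convexity on $[0,C]$,

$$(w-c)^2\le(1-w/C)\,c^2+(w/C)(C-c)^2.$$

Using $\sigma^2\le\frac14$ in the first term and (8) in the second,

$$\mathbb E_\nu[(w-c)^2\sigma^2]\le\frac{c^2(C-1)}{4C}+\frac{(C-c)^2(1-\gamma)}{C}\Big(\frac12+u\Big)^2.$$

At $u=0$ the right side equals $C(C-1)(1-\gamma)/(4(C-\gamma))$. The triangle inequality in $\mathbb R^2$ then gives

$$\frac{\gamma}{1-\gamma}\sqrt{\mathbb E_\nu[(w-c)^2\sigma^2]}\le\frac{K(C)}{\sqrt2}+\gamma u\sqrt B.$$

By Lemma 1(a), $|e^\circ|\le\sigma\sqrt{D^\circ}+D^\circ$. Since $|w-c|\le C$, Cauchy–Schwarz gives

$$\gamma\langle e^\circ\rangle\le\alpha\,\mathbb E_\nu e^\circ+K(C)\sqrt{\tfrac12\mathbb E_\nu D^\circ}+\gamma u\sqrt{G^\circ}+G^\circ.\tag{9}$$

*Step 4: the remainder.* By the arithmetic–geometric mean inequality,

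$$\gamma u\sqrt{G^\circ}\le\gamma\Big[\frac{G+G^\circ}2+\frac S\gamma+G+\beta F+\frac{G^\circ}4\Big]\le S+\tfrac32G+\tfrac34G^\circ+\beta F.$$

Also $\gamma\langle e-e^\circ\rangle\le B\,\mathbb E_\nu|(T^\circ-T_q)V|$. Insert these bounds and (9) into (7). The term $S$ cancels, and the remaining terms sum to at most $\frac32G+\frac74G^\circ+2\beta F$. This proves (2). ∎

### A.5 Proof of Theorem 1

Assume that some policy has coverage at most $C$, since otherwise there is nothing to prove. Put $K=K(C)$ and

$$R_m=\sup_{\mathcal C(\pi)\le C}J(M^\star,\pi)-J(M^\star,\pi_{q_m}).$$

Condition on everything before round $m$, and drop the subscripts $M^\star$ and $q_m$. Let $I=\frac12\mathbb E_\nu D$ and $U_m=q_{m+1}(M^\star)/q_m(M^\star)$. The weight of $M^\star$ stays positive almost surely.

*Rounds of the first kind.* Here $U_m=T_{M^\star}(s'_m|x_m)/T_{q_m}(s'_m|x_m)$. Lemma 1(c) gives

$$\mathbb E\,U_m^{-\tau}\le1-\tau(1-\tau)I.$$

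*Rounds of the second kind.* Every score is at most $163B$ in absolute value, so all multipliers lie in $[\frac12,\frac32]$. By (4), the normalizing constant is at most one. Hence $U_m\ge1+(1-\tau)\lambda Y(x_m)$.

For $|z|\le\frac12$, concavity of the $\tau$-th power gives

$$(1+z)^{-\tau}\le1-\frac{\tau z}{1+z}\le1-\tau z+2\tau z^2.$$

Therefore

$$\mathbb E\,U_m^{-\tau}\le1-\tau(1-\tau)\lambda\,\mathbb E_\nu[Y-2\lambda Y^2].$$

Now $|\Delta|\le1$ and $(f-D)^2\le2(f+D)$, and Lemma 1(b) gives $e^2\le D/2$. So

$$2\lambda Y^2\le\frac{3}{1000B}\Big[\frac{36}{25}\Delta^2+\frac{B^2D}2+12800B^2(f+D)\Big]\le\frac{\Delta^2}5+40B(f+D).$$

Together with (1), this gives

$$\mathbb E_\nu[Y-2\lambda Y^2]\ge-\Delta+\alpha\,\mathbb E_\nu e+40B\,\mathbb E_\nu f-240BI\ge R_m-K\sqrt I-248BI.$$

*Combining the two kinds.* Recall that $\zeta\lambda=\eta$ and $\zeta=2000B\eta$. Averaging over the coin gives $\mathbb E\,U_m^{-\tau}\le1-\tau(1-\tau)g$, where

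$$g=\eta R_m+(1-2248B\eta)I-\eta K\sqrt I.$$

The choice of $\eta$ ensures $1-2248B\eta\ge\eta K/(2\varepsilon)$. Also $I/(2\varepsilon)-\sqrt I\ge-\varepsilon/2$. Hence $g\ge\eta(R_m-K\varepsilon/2)$.

It follows that

$$\prod_{j\le m}U_j^{-\tau}\exp\big\{\tau(1-\tau)\eta(R_j-K\varepsilon/2)\big\}$$

is a nonnegative supermartingale starting at one. Moreover $\prod_{j\le n}U_j=|\mathcal M|\,q_{n+1}(M^\star)\le e^L$. By Markov's inequality, with probability at least $1-\delta$,

$$\eta\sum_{m=1}^n\Big(R_m-\frac{K\varepsilon}2\Big)\le\frac{L}{1-\tau}+\frac{\log(1/\delta)}{\tau}=\Lambda^2.$$

On this event, the regret of $\pi^\dagger$ against every covered policy is at most

$$\frac1n\sum_mR_m\le\frac{\varepsilon^2}\eta+\frac{K\varepsilon}2=K\varepsilon+2250B\varepsilon^2.\qquad∎$$

### A.6 Proof of Theorem 2

*Parameters.* Fix a rational $u\in(0,1)$ and a number $p$ such that

$$pu\ge(1-\gamma)/C,\qquad p<1-\gamma/C.\tag{10}$$

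The argument below proves both statements for every $K'<\gamma\sqrt{(1-u)/(2pu)}$. Two choices then give the theorem.

- Taking $u\downarrow(1-\gamma)/(C-\gamma)$ with $p=(1-\gamma)/(Cu)$ gives $K(C)$.
- Taking $p=1-\gamma$ and $u\downarrow1/C$ gives $K(C)\sqrt{1-\gamma/C}$.

Fix a positive integer $A$ with $uA$ an integer, and a small $\xi>0$. Put

$$t=\frac{(1-\xi)\Lambda}{\sqrt{2pu(1-u)n}},$$

which tends to zero.

*Construction.* The actions are $\mathbb Z_A$. The initial state $z$ is uniform on $\mathbb Z_A^N$ and has reward zero. There are also two absorbing states $\mathsf g$ and $\mathsf b$, with values 1 and 0. For $\theta\in\{1,\dots,N\}$, let

$$\chi_\theta(z,a)=\mathbf 1\big\{a-z_\theta\in\{0,\dots,uA-1\}\big\}-u.$$

Model $M_\theta$ moves from $(z,a)$ to $\mathsf g$ with probability $\frac12+t\chi_\theta(z,a)$, and otherwise to $\mathsf b$.

The distribution $\nu$ spreads mass $p$ uniformly over the pairs $(z,a)$. It puts mass $(1-p)/2$ on each of $(\mathsf g,0)$ and $(\mathsf b,0)$. When $p=1-\gamma$, this is in every model the occupancy of the policy that acts uniformly first and plays 0 afterwards.

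In $M_\theta$, it is optimal to choose uniformly among the actions with $\chi_\theta>0$ and then play 0. The coverage of this policy is at most

$$\max\Big\{\frac{1-\gamma}{pu},\ \frac{\gamma(1+2t)}{1-p}\Big\},$$

which is at most $C$ for small $t$ by (10).

*A policy is good in few models.* Only the law $\pi(a|z)$ of the first action affects the return:

$$J(M_\theta,\pi)=\gamma\big(\tfrac12+tb_\theta\big),\qquad b_\theta=\mathbb E_z\sum_a\pi(a|z)\chi_\theta(z,a)\le1-u.$$

For fixed $a$, the functions $\chi_\theta(\cdot,a)$ are orthogonal across $\theta$, with squared norm at most $\frac14$. Cauchy–Schwarz and Bessel's inequality give

$$\sum_\theta b_\theta^2\le\frac A4\sum_a\mathbb E_z\,\pi(a|z)^2\le\frac A4.$$

So at most $\ell=A/(4\xi^2)$ indices have $b_\theta>\xi$. For every other index the regret is at least $\gamma t(1-u-\xi)$. This exceeds $K'\Lambda/\sqrt n$ if $\xi$ is small enough.

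*Reduction to testing.* Fix an algorithm. Let $\mathbb P_0$ be the law of the data and the algorithm's randomness when $t$ is replaced by zero. By averaging, there is a $\theta$ for which the event $E=\{b_\theta>\xi\}$ has $\mathbb P_0(E)\le\ell/N$.

For $\rho\in[0,1]$, let $\mathbb P_\rho$ be the law under $M_\theta$ with $t$ replaced by $\rho t$. Consider two Bernoulli parameters in $[\frac12-t,\frac12+t]$ at distance $y$. By Taylor's theorem their KL divergence is at most $2y^2/(1-2t)^2$. Their log-likelihood ratio is at most $2y/(1-2t)$ in absolute value.

Since $\chi_\theta$ has mean square $u(1-u)$, the variable $\log(d\mathbb P_\rho/d\mathbb P_{\rho'})$ has mean at most $h^2$ and variance at most $2h^2$ under $\mathbb P_\rho$, where

$$h=|\rho-\rho'|\,\frac{(1-\xi)\Lambda}{1-2t}.$$

By Chebyshev's inequality, for every event $E'$ and every $y>h^2$,

$$\mathbb P_\rho(E')\le e^y\,\mathbb P_{\rho'}(E')+\frac{2h^2}{(y-h^2)^2}.\tag{11}$$

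If $\mathbb P_\rho(E')=\frac12$, the choice $y=(h+2)^2$ gives $\mathbb P_{\rho'}(E')\ge\frac38e^{-(h+2)^2}$. In that case

$$\sqrt{\log\big(1/\mathbb P_{\rho'}(E')\big)}\le h+3.\tag{12}$$

*First statement.* Suppose that $\mathbb P_1(E^c)\le\delta\le\frac12$. For large $N$, continuity gives a $\rho$ with $\mathbb P_\rho(E)=\frac12$. Apply (12) to $E$ with $\rho'=0$ and to $E^c$ with $\rho'=1$, and add the results:

$$\sqrt{\log(N/\ell)}+\sqrt{\log(1/\delta)}\le\frac{(1-\xi)\Lambda}{1-2t}+6.$$

The left side is at least $\Lambda-\sqrt{\log\ell}$. Since $\Lambda\to\infty$ and $t\to0$, this is false for large $N$. Hence $\mathbb P_1(E^c)>\delta$.

*Second statement.* Replace $\Lambda$ by $\sqrt L$ in the definition of $t$. Then (11), with $\rho=1$, $\rho'=0$ and $y=(1-\xi/2)L$, shows that $\mathbb P_1(E)\to0$ uniformly over algorithms. Regret is nonnegative, so its expectation is at least $(1-o(1))\gamma t(1-u-\xi)$. ∎

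### A.7 Proof of Proposition 4

Let $N=|\mathcal M|$ and $t=(1-\xi)\sqrt{CL/((1-\gamma)n)}$. The initial state $s_0$ has two actions, which lead to absorbing states $\mathsf g$ and $\mathsf b$ with values 1 and 0. A separate state $\mathsf o$ leads to absorbing states indexed by $\{\pm1\}^{N-1}$. Only $\mathsf g$ has nonzero reward. The transitions are as follows.

- In every model, action 0 at $s_0$ reaches $\mathsf g$ with probability $\frac12-(1-\xi)t$.
- In $M^\star$, action 1 reaches $\mathsf g$ with probability $\frac12$, and the successor of $\mathsf o$ is uniform on the cube.
- In the false model $\theta\in\{1,\dots,N-1\}$, action 1 reaches $\mathsf g$ with probability $\frac12-t$, and the successor of $\mathsf o$ is uniform on the points whose coordinate $\theta$ is $+1$.

Set $\nu(s_0,1)=(1-\gamma)/C$ and $\nu(\mathsf o,0)=(1-\xi)L/(n\log2)$. Split the remaining mass equally between $(\mathsf g,0)$ and $(\mathsf b,0)$. Since $C>1$, the policy that plays 1 and then 0 has coverage $C$ once $L/n$ is small.

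Let $k$ be the number of samples at $\mathsf o$. Then $k\log2=(1-\xi+o_P(1))L$. Given $k$, each false model is consistent with these samples independently with probability $2^{-k}$. So some false model is consistent with probability tending to one, and it gains $k\log2$ in log-likelihood over $M^\star$.

At $(s_0,1)$, every false model loses the same amount of log-likelihood. This loss has mean $(2+o(1))(1-\xi)^2L$ and variance $O(L)$. The net deficit of a consistent false model is therefore at most $(1-\xi+o_P(1))L$.

Thus, with probability tending to one, the confidence set contains a false model: either the maximum-likelihood model is false, or a false model lies within $L$ of it. A policy that plays action 1 at $s_0$ with probability $z$ then has worst-case return $\gamma(\frac12-(1-\xi)t-z\xi t)$. CPPO-LR chooses $z=0$. Its regret is $\gamma(1-\xi)t$, which equals the stated bound. ∎

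### A.8 Proof of Theorem 3

Put $\bar B=\bar C/(1-\gamma)$, $\iota=L/n$ and $k=\lceil\sqrt L\rceil\le1+L$. An *instance* is a triple $(M,\nu,\pi)$ in which $\pi$ has coverage at most $\bar C$ when $M$ is the true model.

The function $K$ is continuous and increasing, with $K(1)=0$ and $K(\bar C)\le\bar B$. Choose $C_1<\dots<C_k=\bar C$ with $K(C_j)=jK(\bar C)/k$. The *level* $j$ of an instance is the smallest index with $\mathcal C(\pi)\le C_j$. Then

$$K(C_j)\sqrt\iota\le K(\mathcal C(\pi))\sqrt\iota+\bar B/\sqrt n.\tag{13}$$

*Reduction to priors.* Consider algorithms that map each of the finitely many datasets to a distribution over deterministic stationary policies. They form a compact convex set, on which expected regret is affine.

It suffices to satisfy the claimed bound on average over each finitely supported prior on instances. Indeed, the minimax theorem then gives one algorithm for any finite set of instances, and compactness gives one for all instances.

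*Response to a prior.* Draw $m$ uniformly from $\{1,\dots,n\}$. Let $Z$ consist of $m$ and the first $m-1$ transitions, and let $q$ be the posterior of $M$ given $Z$. Output $\pi_q$. Proposition 2 gives $\mathbb E\,J(M,\pi_q)\ge\mathbb E\,J_q$.

Let $(x,s')$ be the $m$-th transition, and define:

- $q'$, the posterior of $M$ given $(Z,x)$, and $h=D(q',q)$;
- $T'=\sum_{M'}q'(M')T_{M'}(\cdot|x)$, the law of $s'$ given $(Z,x)$;
- $T^\circ(\cdot|x)$, the law of $s'$ given $(Z,x,j)$, chosen arbitrarily where $x$ has conditional probability zero.

Given the instance and $Z$, the pair $x$ has law $\nu$. Apply (2) with $C=C_j$ and take expectations. The terms are bounded as follows, with all kernels evaluated at $x$.

*Terms involving $T^\circ$.* By definition, $\mathbb E[e^\circ\mid Z,x,j]=0$, so the first term of (2) has mean zero. The chain rule for the information about $M$, conditional on the level, gives $\mathbb E[\mathrm{KL}(T_M\|T^\circ)\mid j]\le\iota$. Lemma 1(c) then gives

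$$\mathbb E[D^\circ\mid j]\le2\iota.$$

The chain rule for the information about $j$ gives $\mathbb E\,\mathrm{KL}(T^\circ\|T')\le(\log k)/n$. By Pinsker's inequality,

$$\mathbb E|(T^\circ-T')V_q|\le\sqrt{(\log k)/n}.$$

*Terms involving $T_q$.* The unconditional chain rule gives

$$\mathbb E\,\mathrm{KL}(q'\|q)+\mathbb E\,\mathrm{KL}(T_M\|T')\le\iota.$$

By data processing, $\mathrm{KL}(T'\|T_q)\le\mathrm{KL}(q'\|q)$. Hence

$$\mathbb E\,\mathrm{KL}(T_M\|T_q)=\mathbb E\,\mathrm{KL}(T_M\|T')+\mathbb E\,\mathrm{KL}(T'\|T_q)\le\iota.$$

So $\mathbb Eh\le2\iota$ and $\mathbb ED_M\le2\iota$.

Now apply Lemma 1(a) on the set of models. With $f'=\sum_{M'}q'(M')D_{M'}(x)$, it gives

$$f_q\le f'+\sqrt{2hf'}+2h\le2f'+\tfrac52h.$$

Since $\mathbb Ef'=\mathbb ED_M$, it follows that $\mathbb Ef_q\le9\iota$. Applying Lemma 1(a) to the function $M'\mapsto e_{M'}(x)$, and using Lemma 1(b), gives

$$|(T'-T_q)V_q|\le\sqrt{hf_q/2}+h.$$

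By Cauchy–Schwarz, the right side has expectation at most $5\iota$.

*Conclusion.* Substituting into (2) and using Jensen's inequality, the average regret is at most

$$\mathbb E\,K(C_j)\sqrt\iota+\bar B\Big[\sqrt{(\log k)/n}+(5+4+4+360)\,\iota\Big].$$

Together with (13), this is the required bound. ∎
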